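\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\model}{\textsc{HetoFedBandit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\oV}{\overline{V}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Federated Linear Contextual Bandits\\ with Heterogeneous Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \model{} algorithm of Blaser, Li and Wang clusters heterogeneous bandit clients and synchronizes one cluster at a time through a server queue. Its published analysis sorts epochs into good and bad ones to bound regret, and into long and short ones to bound communication. We give a short proof of the same bounds that uses neither classification. One inequality holds for every epoch, and one Cauchy--Schwarz sum gives both guarantees. The only substantial results we cite are the self-normalized bound and the matrix Chernoff bound. The proof has explicit constants, and its queueing term is linear rather than quadratic in the cluster size. We also correct the parameter choices in two regimes where, as we show, the printed statement is false.
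\end{abstract}

\section{Introduction}

In federated bandit learning, clients reduce their regret by pooling sufficient statistics through a server. Pooling helps only when the clients have similar reward models. \citet{blaser} therefore proposed \model, which explores at random, clusters the clients with a $\chi^2$ test, and then runs the DisLinUCB protocol of \citet{wang} inside each cluster. Clusters wait in a queue, because the server attends to only one of them per round. The main theorem of that paper gives a cluster of $n$ clients regret $\tilde O(d\sqrt{nT})$, apart from exploration and queueing terms, at a communication cost $O(d^3n^{1.5})$ that does not depend on the horizon $T$.

The original proof, which is the only one we know, splits the epochs between synchronizations in two ways. For regret, it compares the good epochs with an imaginary centralized agent, and it counts and bounds the bad epochs separately. For communication, it counts long and short epochs separately and optimizes the cutoff. Before this, it establishes correct clustering through block-matrix calculations and a Bayes inversion over random pairs of clients.

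In this paper we remove these steps. Let an epoch have length $\ell$, and let $g$ be the growth of the log-determinant of the cluster's Gram matrix during it. We show that the regret $\rho$ of \emph{every} epoch satisfies
\[
 \rho\le 2\beta\sqrt{n\ell g}+ng\bigl(\beta\sqrt{2D}+M\bigr),
\]
where $\beta$ bounds the confidence radius, $D$ is the communication threshold and $M$ is the number of clusters. An epoch that ends in a synchronization also satisfies $\ell g\ge D$. The lengths add up to $T$ and the values of $g$ telescope, so both guarantees follow from the Cauchy--Schwarz bound on $\sum\sqrt{\ell g}$. For clustering, we write the test statistic as the squared length of a signal plus isotropic noise, and read both error probabilities from this identity.

We analyze the same algorithm and obtain the same bounds. The printed parameter choices need two corrections: the exploration phase can be too short when the noise is very small, and the smallest permitted test threshold can be too low when the noise is not Gaussian. Section~\ref{sec:results} states the corrections, and Appendix~\ref{app:counter} shows that regret can be linear if either is omitted.

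\section{Related Work}

Our argument draws on the analyses of federated and of collaborative bandits. We describe the closest work in each area and what we take from it.

\noindent\textbf{Federated Linear Contextual Bandits:}
The trigger, the division into epochs and the regret estimate before a request are due to \citet{wang}. The bound of $M$ rounds on the waiting time is due to \citet{blaser}. The good/bad classification of \citet{wang} also underlies the analyses of \citet{dubey} and \citet{fan}. \citet{he}, and more recently \citet{liang} for linear MDPs, study other triggers, with communication bounds that grow with $\log T$. Stale data is known to inflate confidence widths by a factor exponential in the missing information \citep{abbasi,desautels}, and parallel play is known to cost an additive term \citep{chan}. Our epoch inequality passes from the first kind of bound to the second without a case distinction. \citet{liwang} and \citet{he} point out that data-dependent communication complicates the use of martingale bounds. Like the latter, we deal with this by a union bound.

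\noindent\textbf{Collaborative Bandits:}
Online clustering of bandits goes back to \citet{gentile}. \citet{dyclu} brought the test of \citet{chow} to this problem and expressed its non-centrality through the matrix $H$ of Appendix~\ref{app:cluster}. We use the classical Wald form of the statistic itself. \citet{demystify} also obtain a minimum-eigenvalue bound from uniform exploration. We borrow three further standard devices: Gaussian averaging for norms of sub-Gaussian vectors \citep{hsu}, the second-moment method from signal detection \citep{ingster}, and a Cauchy--Schwarz bound on misspecification bias \citep{zanette}.

\section{Methodology}

We first recall the model and the algorithm of \citet{blaser}, and then state the results. Appendices~\ref{app:tech}--\ref{app:main} contain the complete proofs.

\subsection{Problem Setting}

There are $N\ge2$ clients and $T\ge2$ rounds. In round $t$, client $i$ picks $x_{t,i}$ from a set $\mathcal A_{t,i}$ of $K$ vectors in the unit ball of $\bR^d$. It observes $y_{t,i}=\langle\theta_i^*,x_{t,i}\rangle+\eta_{t,i}$, where $\|\theta_i^*\|\le1$. The noise variables are independent of each other and of the arm sets, and $\E e^{u\eta_{t,i}}\le e^{\sigma^2u^2/2}$ for all real $u$. The regret is
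\[
 R_T=\sum_{t=1}^T\sum_{i=1}^N r_{t,i},\qquad
 r_{t,i}=\max_{x\in\mathcal A_{t,i}}\langle\theta_i^*,x-x_{t,i}\rangle\in[0,2].
\]
The communication cost $C_T$ counts the scalar entries of all sufficient statistics sent. We write $\|x\|_A^2=x^\top Ax$. The clients are partitioned into unknown clusters $C_1,\dots,C_M$ of sizes $n_k=|C_k|$.

\begin{assumption}[Proximity]\label{as:prox}
Clients $i,j$ in one cluster satisfy $\|\theta_i^*-\theta_j^*\|\le\epsilon:=1/(N\sqrt T)$.
\end{assumption}

\begin{assumption}[Separation]\label{as:sep}
Clients $i,j$ in different clusters satisfy $\|\theta_i^*-\theta_j^*\|\ge\gamma$, where $0<\gamma\le2$.
\end{assumption}

\begin{assumption}[Context regularity]\label{as:ctx}
The arms are i.i.d., with $\E[xx^\top]\succeq\lambda_cI$ for some $\lambda_c>0$.
\end{assumption}

\subsection{Algorithm: \model}

The inputs are an exploration length $T_0$, a test threshold $\upsilon^c$, a regularizer $\lambda$ and a confidence parameter $\delta_0$.

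\paragraph{Pure Exploration Phase}
For $T_0$ rounds, each client picks arms uniformly at random. Let $X_i$ and $y_i$ be its design matrix and reward vector from these rounds. It sends $A_i=X_i^\top X_i$ and $X_i^\top y_i$ to the server.

\paragraph{Cluster Estimation}
Let $\vartheta_i$ be a least-squares estimate from the data of client $i$, and let $\vartheta_{ij}$ be one from the pooled data of $i$ and $j$. The server joins $i$ and $j$ by an edge when
\[
 s_{ij}:=\sigma^{-2}\bigl(\|\vartheta_i-\vartheta_{ij}\|_{A_i}^2+\|\vartheta_j-\vartheta_{ij}\|_{A_j}^2\bigr)\le\upsilon^c .
\]
The estimated clusters are the maximal cliques of this graph.

\paragraph{Optimistic Learning Phase}
Let $\oV_{t,i}=\lambda I+\sum xx^\top$ and $\hat\theta_{t,i}=\oV_{t,i}^{-1}\sum xy$, where the sums run over all data that client $i$ has collected or received by the end of round $t$. In round $t>T_0$, the client maximizes $\langle\hat\theta_{t-1,i},x\rangle+\alpha_{t-1,i}\|x\|_{\oV_{t-1,i}^{-1}}$ over $\mathcal A_{t,i}$, where
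\[
 \alpha_{t,i}=\sigma\sqrt{\log\det(\oV_{t,i}/\lambda)+2\log(1/\delta_0)}+\sqrt\lambda .
\]

\paragraph{Communication Protocol}
Each client buffers the statistics of its own pulls since its last synchronization, or since the start if there has been none. Let $\Delta t$ be the number of buffered pulls and $\Delta V$ their Gram matrix. In each round $t>T_0$, after adding its new pull to $\oV$ and to the buffer, a client requests service for an estimated cluster of size $n$ containing it if
\begin{equation}\label{eq:trigger}
 \Delta t\,\log\frac{\det\oV}{\det(\oV-\Delta V)}\ \ge\ D:=\frac{T\log(nT)}{dn}.
\end{equation}
The cluster then joins a first-in-first-out queue, unless it is already waiting. At the end of each round, the server removes the first cluster in the queue, if any, and serves it. Its members upload their buffers, download the sum, add the other members' data to their statistics, and empty their buffers.\footnote{The pseudocode of \citet{blaser} does not mention the regularizer in \eqref{eq:trigger}, or that a cluster is queued at most once at a time. Their proof uses both conventions.}

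\subsection{Theoretical Results}\label{sec:results}

Fix $\delta\in(0,1)$, and put $p=\delta/N^2<1/4$ and $\kappa=\sqrt{2d+4\log(1/p)}$. Let $F(\,\cdot\,;d,\psi)$ be the distribution function of the $\chi^2$ law with $d$ degrees of freedom and non-centrality $\psi$. We allow any threshold for which one of the following holds:
\begin{itemize}
\item[(G)] the noise is $\mathcal N(0,\sigma^2)$ and $F(\upsilon^c;d,\sigma^{-2})\ge1-p$;
\item[(S)] the noise is any sub-Gaussian noise as above and $\sqrt{\upsilon^c}\ge\sigma^{-1}+3\kappa$.
\end{itemize}
The inequality in (G) is the condition of \citet{blaser}, and the thresholds in (S) satisfy it too. As in their proof, $\psi^d$ is obtained by inverting $F$ in its non-centrality argument; the superscript is a label. We take any $\lambda\ge1/N$ and set
\begin{equation}\label{eq:params}
 F(\upsilon^c;d,\psi^d)=\frac{p}{\max\{M-1,1\}},\qquad
 T_0=\Bigl\lceil\frac{16\psi^d}{\lambda_c}\max\Bigl\{\frac{\sigma^2}{\gamma^2},1\Bigr\}\Bigr\rceil,\qquad
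 \delta_0=\frac{\delta}{4NT}.
\end{equation}
If $T_0\ge T$, the algorithm only explores and Theorem~\ref{thm:main} is trivial. We therefore assume $T_0<T$.

\begin{theorem}[\textbf{Clustering Correctness}]\label{thm:cluster}
With probability at least $1-3\delta/4$, the estimated clusters are $C_1,\dots,C_M$ and $A_i\succeq I$ for every $i$.
\end{theorem}

The proof is in Appendix~\ref{app:cluster}. The next lemma, proved in Appendix~\ref{app:conf}, shows that the algorithm's own radius already covers the bias caused by heterogeneity. The original analysis adds a bias term to the radius of the ellipsoid, which does not by itself make the algorithm's choice optimistic.

\begin{lemma}[\textbf{Confidence Ellipsoids}]\label{lem:conf}
With probability at least $1-\delta$, the conclusion of Theorem~\ref{thm:cluster} holds and $\|\hat\theta_{t,i}-\theta_i^*\|_{\oV_{t,i}}\le\alpha_{t,i}$ for all $i$ and all $T_0\le t<T$.
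\end{lemma}

The rest of the argument, in Appendix~\ref{app:main}, is deterministic. Write
\[
 D_k=\frac{T\log(n_kT)}{dn_k},\qquad
 L_k=d\log\Bigl(1+\frac{n_kT}{d\lambda}\Bigr),\qquad
 \beta_k=\sigma\sqrt{L_k+2\log(1/\delta_0)}+\sqrt\lambda .
\]

\begin{theorem}[\textbf{Regret and Communication Cost}]\label{thm:main}
With probability at least $1-\delta$,
\begin{align}
 R_T&\le2NT_0+\sum_{k=1}^M\Bigl[2\beta_k\sqrt{n_kTL_k}+n_kL_k\bigl(\beta_k\sqrt{2D_k}+M\bigr)\Bigr],\label{eq:R}\\
 C_T&\le(d^2+d)\Bigl(N+2\sum_{k=1}^Mn_k\sqrt{TL_k/D_k}\Bigr).\label{eq:C}
\end{align}
In particular, treating $\sigma$ and $\lambda$ as constants and $\log(1/\delta)$ as $O(\log T)$, as \citet{blaser} do,
\begin{align*}
 R_T&=O\Bigl(\frac{N\psi^d\sigma^2}{\lambda_c\gamma^2}
 +\sum_{k=1}^M\Bigl[d\sqrt{n_kT}\log^2(n_kT)+dn_k^2M\log(n_kT)\Bigr]\Bigr),\\
 C_T&=O(Nd^2)+\sum_{k=1}^MO(n_k^{1.5}d^3).
\end{align*}
When $N\le T$, the factor $n_k^2$ can be replaced by $n_k$.
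\end{theorem}

\begin{remark}
The two $O$-bounds are those of Theorem~3 of \citet{blaser}. The parameters compare as follows.
\begin{itemize}
\item Their exploration length is $16\psi^d\sigma^2/(\lambda_c\gamma^2)$. Up to rounding, ours is the same if $\gamma\le\sigma$, and is otherwise larger by at most the constant factor $4/\sigma^2$. The printed length can be kept for every $\gamma$ by raising the threshold instead (Remark~\ref{rem:printed}).
\item Their proof uses the exact $\chi^2$ law of $s_{ij}$, which requires Gaussian noise. Case (G) covers this situation for all their thresholds, and case (S) covers their sub-Gaussian model.
\item Their proof also rescales the confidence parameter, to $1/(N^2T)$. Its potential lemma assumes $\lambda\ge1$, which our range includes.
\end{itemize}
\end{remark}

\section{Conclusion}

Two numbers per epoch, its length and its log-determinant growth, control both the regret and the communication of \model. Epochs need not be classified, and no centralized agent need be simulated. The queue enters the regret bound only through the longest wait, so the argument applies to any service rule with a bounded wait. It does not cover the variant of \citet{blaser} that re-clusters during learning, for which they give empirical results only.

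\appendix

\section{Technical Lemmas}\label{app:tech}

We use two published concentration inequalities.

\begin{lemma}[\citealp{abbasi}, Theorem 1]\label{lem:sn}
Let $(\mathcal F_s)$ be a filtration. Let $x_s\in\bR^d$ be $\mathcal F_{s-1}$-measurable, and let $\eta_s$ be $\mathcal F_s$-measurable with $\E[e^{u\eta_s}\mid\mathcal F_{s-1}]\le e^{\sigma^2u^2/2}$ for all real $u$. Put $\oV_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. With probability at least $1-\delta_0$, for all $t$,
\[
 \Bigl\|\sum_{s\le t}x_s\eta_s\Bigr\|_{\oV_t^{-1}}\le\sigma\sqrt{\log\det(\oV_t/\lambda)+2\log(1/\delta_0)}.
\]
\end{lemma}

\begin{lemma}[\citealp{tropp}, Corollary 5.2 and Remark 5.3]\label{lem:chernoff}
Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, with $\E A\succeq\mu I$. Then $A\succeq(\mu/2)I$ with probability at least $1-de^{-\mu/8}$.
\end{lemma}

Throughout, $Z\sim\mathcal N(0,I_d)$. Recall that $F(\upsilon;d,\|m\|^2)=P(\|m+Z\|^2\le\upsilon)$, which decreases continuously to $0$ as $\|m\|$ grows. Suppose that a random vector $\xi$ satisfies $\E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u\in\bR^d$. Taking $Z$ independent of $\xi$, we get $\E e^{\|\xi\|^2/4}=\E e^{\langle Z,\xi\rangle/\sqrt2}\le\E e^{\|Z\|^2/4}=2^{d/2}$. Markov's inequality gives
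\begin{equation}\label{eq:tail}
 P(\|\xi\|>\kappa)\le p .
\end{equation}
Applied to $\xi=Z$, this shows that $F(\upsilon^c;d,\sigma^{-2})\ge1-p$ in case (S) too, so $\psi^d$ is well defined. It also shows that
\begin{equation}\label{eq:psi}
 \sqrt{\psi^d}>\sqrt{\upsilon^c}-\kappa ,
\end{equation}
since otherwise $F(\upsilon^c;d,\psi^d)\ge P(\|Z\|\le\kappa)\ge1-p>p$.

\section{Proof of Theorem \ref{thm:cluster}}\label{app:cluster}

Abbreviate $\psi=\psi^d$ and $\upsilon=\upsilon^c$.

\paragraph{The design matrices}
We first check that $T_0$ is long enough for Lemma~\ref{lem:chernoff}. Let $B=\mathbf 1\{\|Z\|^2>\upsilon\}$ and $\Lambda=\frac1d\sum_{j=1}^de^{\sqrt\psi Z_j-\psi/2}$. Each term of the sum is the likelihood ratio for a shift of $Z$ by a vector of length $\sqrt\psi$. Hence $\E\Lambda=1$ and $\E[\Lambda B]=1-F(\upsilon;d,\psi)\ge1-p$, while $\E B\le p$. It follows that
\[
 \tfrac14\le(1-2p)^2\le\operatorname{Cov}(B,\Lambda)^2\le\operatorname{Var}B\,\operatorname{Var}\Lambda\le p\,(e^\psi-1)/d .
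\]
Thus $e^{2\psi}\ge4(e^\psi-1)\ge d/p$, and so $\lambda_cT_0\ge16\psi\ge8\log(d/p)$. A uniformly chosen arm has the law in Assumption~\ref{as:ctx}. By Lemma~\ref{lem:chernoff}, except with probability $Np$, every client has
\begin{equation}\label{eq:design}
 I\preceq\tfrac12\lambda_cT_0I\preceq A_i\preceq TI .
\end{equation}

\paragraph{The tests}
Condition on the exploration arms, which are independent of the noise, and suppose that \eqref{eq:design} holds. Fix $i\ne j$ and put $H=(A_i^{-1}+A_j^{-1})^{-1}$. The normal equations for the pooled estimate say that
\[
 A_i(\vartheta_i-\vartheta_{ij})=-A_j(\vartheta_j-\vartheta_{ij})=:v .
\]
Hence $\vartheta_i-\vartheta_j=H^{-1}v$ and $\sigma^2s_{ij}=v^\top H^{-1}v=\|\vartheta_i-\vartheta_j\|_H^2$. With $\eta$ denoting the stacked noise of the two clients, this reads
\[
 s_{ij}=\|m+\xi\|^2,\qquad m=\frac{H^{1/2}(\theta_i^*-\theta_j^*)}{\sigma},\qquad
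 \xi=\frac{U\eta}{\sigma},\qquad U=H^{1/2}\bigl[A_i^{-1}X_i^\top,\ -A_j^{-1}X_j^\top\bigr].
\]
Since $UU^\top=I$, the vector $\xi$ satisfies the hypothesis of \eqref{eq:tail}, and it is standard normal in case (G). By \eqref{eq:design}, $\frac14\lambda_cT_0I\preceq H\preceq TI$. Assumptions~\ref{as:prox} and~\ref{as:sep} now give
\[
 \|m\|\le1/\sigma\ \text{ within a cluster},\qquad \|m\|\ge2\sqrt\psi\ \text{ across clusters}.
\]
The test therefore errs with probability at most $p$. In case (G), this follows from the monotonicity of $F$. In case (S), the test is correct whenever $\|\xi\|\le\kappa$: within a cluster $\sqrt{s_{ij}}\le1/\sigma+\kappa\le\sqrt\upsilon$, and across clusters $\sqrt{s_{ij}}\ge2\sqrt\psi-\kappa>2\sqrt\upsilon-3\kappa\ge\sqrt\upsilon$ by \eqref{eq:psi}.

If no test errs, the graph is the disjoint union of the cliques $C_1,\dots,C_M$. The total failure probability is at most $\bigl(N+\binom N2\bigr)p\le3\delta/4$.\qed

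\begin{remark}\label{rem:printed}
The maximum in the definition of $T_0$ served only to ensure $\lambda_cT_0\ge8\log(d/p)$. If the threshold also satisfies $\sqrt\upsilon\ge\kappa+\kappa/\sigma$, then \eqref{eq:psi} and $\gamma\le2$ give $16\psi\sigma^2/\gamma^2\ge4\kappa^2\ge8\log(d/p)$. All our results then hold with $T_0=\lceil16\psi\sigma^2/(\lambda_c\gamma^2)\rceil$.
\end{remark}

\section{Proof of Lemma \ref{lem:conf}}\label{app:conf}

Fix a client $i$ and $a\in\{0,\dots,T-1\}$. List the pulls of the true cluster of $i$ in rounds $1,\dots,a$, ordered by round and then by client, followed by the later pulls of $i$ alone. The indices in this list are deterministic, and no arm depends on the noise of its own round or a later one. Hence Lemma~\ref{lem:sn} applies to the list. Its conclusion holds for all $NT$ lists except with probability $NT\delta_0=\delta/4$. We intersect this event with that of Theorem~\ref{thm:cluster}.

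Let $T_0\le t<T$. The data behind $\oV=\oV_{t,i}$ is an initial segment of one of these lists: take $a\le t$ to be the latest round in which the cluster was served, or $0$ if there is none. Summing over this data,
\[
 \oV(\hat\theta_{t,i}-\theta_i^*)=\sum x\eta+h,\qquad
 h={\sum}'x\,\langle x,\theta_j^*-\theta_i^*\rangle-\lambda\theta_i^* ,
\]
where $\sum'$ runs over the at most $(N-1)T$ pulls $x$ made by clients $j\ne i$. For every $u\in\bR^d$, Assumption~\ref{as:prox} and Cauchy--Schwarz give
\[
 \langle u,h\rangle^2\le\Bigl((N-1)T\epsilon^2+\frac{\lambda^2}{\lambda+1}\Bigr)
 \Bigl({\sum}'\langle u,x\rangle^2+(\lambda+1)\|u\|^2\Bigr).
\]
The first factor is at most $\lambda$, because $(N-1)T\epsilon^2=\frac{N-1}{N^2}\le\frac1{N+1}\le\frac{\lambda}{\lambda+1}$. The second is at most $\|u\|_{\oV}^2$, because the client's own data contributes at least $A_i\succeq I$ to $\oV$. Thus $\|h\|_{\oV^{-1}}\le\sqrt\lambda$. Adding the bound of Lemma~\ref{lem:sn} on $\|\sum x\eta\|_{\oV^{-1}}$ gives $\|\hat\theta_{t,i}-\theta_i^*\|_{\oV}\le\alpha_{t,i}$.\qed

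\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We work on the event of Lemma~\ref{lem:conf}. Fix a cluster $C$ and drop the index $k$. Let $W_t=\lambda I+\sum_{u\le t}\sum_{i\in C}x_{u,i}x_{u,i}^\top$. The AM--GM inequality for its eigenvalues gives $\log\det(W_T/\lambda)\le L$. Since $\oV_{t,i}\preceq W_T$, we have $\alpha_{t,i}\le\beta$ for $i\in C$.

Put $w_{t,i}=\|x_{t,i}\|_{\oV_{t-1,i}^{-1}}$ and let $t>T_0$. By Lemma~\ref{lem:conf} and the selection rule, the best mean reward is at most $\langle\hat\theta_{t-1,i},x_{t,i}\rangle+\beta w_{t,i}$, and the mean reward of $x_{t,i}$ is at least $\langle\hat\theta_{t-1,i},x_{t,i}\rangle-\beta w_{t,i}$. Together with $\oV_{t-1,i}\succeq I$, this gives
\begin{equation}\label{eq:inst}
 r_{t,i}\le2\beta w_{t,i}\quad\text{and}\quad w_{t,i}\le1\qquad(t>T_0).
\end{equation}

Cut $\{1,\dots,T\}$ into epochs after each round in which $C$ is served. For an epoch $\{a+1,\dots,a+\ell\}$, let $g=\log(\det W_{a+\ell}/\det W_a)$, and let $\rho$ be the regret of $C$ in those rounds of the epoch that come after $T_0$. Every member starts the epoch with the matrix $W_a$ and then adds only its own pulls, so its matrix stays between $W_a$ and $W_{a+\ell}$. By the identity $\det(V+xx^\top)=(1+\|x\|_{V^{-1}}^2)\det V$, the left side of \eqref{eq:trigger} for client $i$ in round $t$ of the epoch is
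\begin{equation}\label{eq:stat}
 (t-a)\sum_{u=a+1}^t\log(1+w_{u,i}^2),\quad\text{which is at most }\ell g .
\end{equation}

\begin{lemma}[\textbf{Epoch Inequality}]\label{lem:epoch}
Every epoch satisfies $\rho\le2\beta\sqrt{n\ell g}+ng\,(\beta\sqrt{2D}+M)$.
\end{lemma}

\begin{proof}
Since $1\le e^{-g/2}+g/2$, we have $\rho\le e^{-g/2}\rho+g\rho/2$. It therefore suffices to show
\[
 e^{-g/2}\rho\le2\beta\sqrt{n\ell g}\qquad\text{and}\qquad\rho\le2n(\beta\sqrt{2D}+M).
\]

For the first bound, let $G=W_a^{-1/2}(W_{a+\ell}-W_a)W_a^{-1/2}\succeq0$. Summing over the $n\ell$ pulls of the epoch,
\[
 \sum w_{t,i}^2\le\sum\|x_{t,i}\|_{W_a^{-1}}^2=\tr G\le\det(I+G)-1=e^g-1\le ge^g .
\]
By \eqref{eq:inst} and Cauchy--Schwarz, $\rho\le2\beta\sqrt{n\ell ge^g}$.

For the second bound, let $J$ be the set of rounds of the epoch that come after $T_0$ and before the epoch's first request, if there is one. If $J$ is nonempty, no member made a request in round $q=\max J$. We use \eqref{eq:stat} and the inequality $z\le2\log(1+z)$ on $[0,1]$ to get, for each $i\in C$,
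\[
 \Bigl(\sum_{t\in J}w_{t,i}\Bigr)^2\le(q-a)\sum_{t\in J}w_{t,i}^2\le2(q-a)\sum_{t=a+1}^q\log(1+w_{t,i}^2)<2D .
\]
So the rounds in $J$ cost at most $2n\beta\sqrt{2D}$. At the first request, at most $M-1$ clusters are ahead of $C$ in the queue. The epoch thus has at most $M$ rounds left, counting that of the request, and they cost at most $2nM$.
\end{proof}

Summing over the epochs of $C$, we have $\sum\ell=T$ and $\sum g=\log\det(W_T/\lambda)\le L$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 \sum\sqrt{\ell g}\le\sqrt{TL}.
\end{equation}

\paragraph{Regret}
By Lemma~\ref{lem:epoch} and \eqref{eq:cs}, the regret of $C$ after round $T_0$ is at most $2\beta\sqrt{nTL}+nL(\beta\sqrt{2D}+M)$. Exploration costs at most $2NT_0$ in total. This proves \eqref{eq:R}.

\paragraph{Communication cost}
An epoch that ends in a service contains a request, so it has $\ell g\ge D$ by \eqref{eq:stat}. By \eqref{eq:cs}, the cluster is served at most $\sqrt{TL/D}$ times. Each service moves $2n(d^2+d)$ scalars, and clustering moves $N(d^2+d)$. This proves \eqref{eq:C}.

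\paragraph{Orders of magnitude}
We have $L_k=O(d\log(n_kT))$, so $\sqrt{TL_k/D_k}=O(d\sqrt{n_k})$, which gives the stated order of $C_T$. Since $\gamma\le2$ and $2\psi^d\ge\log4$, we have $T_0=O(\psi^d\sigma^2/(\lambda_c\gamma^2))$. If $N\le T$, then $\beta_k^2=O(d\log(n_kT))$, and the $k$th summand of \eqref{eq:R} is
\[
 O\bigl(d\sqrt{n_kT}\log^2(n_kT)+dn_kM\log(n_kT)\bigr).
\]
If $N>T$, the stated order of $R_T$ holds because $R_T\le2NT\le2N^2\le2M\sum_kn_k^2$.\qed

\section{Why the Parameters Need Correction}\label{app:counter}

This appendix is not used in the proofs above.

\begin{proposition}
Run \model{} with $T_0=\lceil16\psi^d\sigma^2/(\lambda_c\gamma^2)\rceil$ and with $F(\upsilon^c;d,\sigma^{-2})=1-p$. In each of the following cases there are an instance and a value of $\delta$, both independent of $T$, for which $R_T=\Omega(T)$ with probability greater than $\delta$ as $T\to\infty$:
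\begin{itemize}
\item[(i)] Gaussian noise and $\gamma>\sigma$;
\item[(ii)] sub-Gaussian noise and $\gamma=\sigma$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $N=M=K=2$ and arms uniform on $\{0,e_1,\dots,e_d\}$, so that $\lambda_c=1/(d+1)$. Each ordered pair of arms has probability $\nu=(d+1)^{-2}$. Let $\theta_1^*=e_1$ and $\theta_2^*=-ce_1$ with $c=\nu/(4d^2)$, and let $\gamma=1$. Note that $T_0$ does not depend on $T$.

We first show that merging the two clients causes linear regret. By Doob's maximal inequality, the following hold with probability $1-o(1)$, uniformly in $t\le T$. In the first $t$ rounds, each client is offered each ordered pair $\nu t+o(T)$ times, and the noise on its pulls of $e_1$ sums to $o(T)$.

All Gram matrices are diagonal, and the pair $(e_j,e_j)$ forces a pull of $e_j$. Until the first service, the left side of \eqref{eq:trigger} is therefore nondecreasing, and it equals $(1+o(1))\,udT\log T$ in round $\lfloor uT\rfloor$ for fixed $u\in(0,1)$. As $D=T\log(2T)/(2d)$, the first service takes place in round $(1+o(1))T/(2d^2)$. From then on, the first coordinate of $\sum xy$ for client~2 is at least $\nu T/(2d^2)-cT-o(T)>0$. Whatever its confidence radius, client~2 then prefers $e_1$ to $0$. It loses $c$ in each of the at least $(\nu-o(1))T$ remaining rounds that offer these two arms.

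It remains to make the merge more likely than $\delta$. By the definition of the pooled estimate, $\sigma^2s_{12}=\min_\theta\sum_{j=1}^2\|X_j(\vartheta_j-\theta)\|^2$.

(i) Take $d=1$ and $\delta=2^{-34}$. As $\sigma\to0$, both $\sqrt{\upsilon^c}$ and $\sqrt{\psi^d}$ equal $1/\sigma+O(1)$, so $T_0\le33$ for a small enough $\sigma$. With probability at least $2^{-33}$, client~1 pulls only the zero arm during exploration, and then $s_{12}=0$.

(ii) Take $\sigma=1$, $\delta=1/2$ and noise identically zero. The non-central $\chi^2$ law has mean $d+\psi$ and variance $2d+4\psi$. Chebyshev's inequality thus gives $\upsilon^c=d+O(\sqrt d)$ and $\psi^d=O(\sqrt d)$ as $d\to\infty$. Taking $\theta=\theta_2^*$ in the minimum gives $s_{12}\le\|X_1(\theta_1^*-\theta_2^*)\|^2$, so $\E s_{12}\le4T_0/(d+1)=O(\sqrt d)$. By Markov's inequality, $P(s_{12}\le\upsilon^c)>1/2$ for a large enough $d$.
\end{proof}

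\end{document}
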